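# A Sharp Analysis of QV-Learning Along a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Contributions

1. We determine how fast the *sampled* updates of QV-learning contract in every MDP whose behavior chain is irreducible, with upper and lower bounds that match up to a logarithm. We also bound the distance by which sampling displaces the fixed point, with no dependence on mixing.
   **Context:** Daley et al. (2025, Theorem 1) proved that the *expected* update is a contraction. For TD(0), Peng (2026) obtained a sample bound that is cubic in the horizon and additive in a hitting time. To our knowledge, the two-sided result and its validity for step sizes far above $1-\gamma$ are new even for TD(0).

2. We find the minimax sample complexity of on-policy action-value prediction and show that QV-learning attains it, up to logarithms, with one shared step size. The number of actions multiplies only the square of the horizon. The result covers errors up to a constant fraction of the value range.
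   **Context:** Treating state-action pairs as states makes the number of actions multiply the cube of the horizon. The synchronous TD theorem of Li et al. (2024) is stated for errors of at most $1$.

3. We prove that learning state values is what produces the gain. In every such MDP, the bootstrapping term in Sarsa's contraction time is $|\mathcal A|$ times that of QV-learning. Expected Sarsa misses the minimax rate by a factor of $\min\{|\mathcal A|,(1-\gamma)^{-1}\}$ under every constant step size.
   **Context:** Daley et al. (2025) hypothesized better scaling in $|\mathcal A|$ and tested it in a four-state MDP.

## Abstract

QV-learning estimates action values by bootstrapping from separately learned state values. Its expected update is known to be a contraction, but this says little about a finite trajectory and does not distinguish the method from Expected Sarsa. We prove a contraction theorem for the updates that the algorithm actually performs. The time constant is a sum of three explicit terms and is sharp on each instance. As a consequence, QV-learning is minimax optimal for action-value prediction, up to logarithmic factors, at both fine and coarse accuracies. Expected Sarsa with a constant step size is not. The analysis rests on an exact duality between TD learning on a trajectory and on its time reversal, which yields an entropy inequality on every sample path.

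## 1 Introduction

Temporal-difference (TD) methods improve their predictions by bootstrapping from other predictions (Sutton, 1988). When the goal is an action-value function, there is a choice of what to bootstrap from. Sarsa (Rummery & Niranjan, 1994) and Expected Sarsa (John, 1994) use the action values themselves. QV-learning (Wiering, 2005) uses a second table of state values.

Daley et al. (2025) proved that the expected joint update of QV-learning is a $\gamma$-contraction with the correct fixed point. They also observed that the method scales better than Expected Sarsa as actions are added. Their theorem cannot explain this observation, because the expected update of Expected Sarsa has the same modulus. The difference lies in how often each table entry is refreshed along a trajectory.

Finite-sample theory has mostly considered a single table. Li et al. (2022) analyzed asynchronous Q-learning and TD learning under a mixing assumption. Li et al. (2024) proved that synchronous TD learning has the optimal cubic dependence on the horizon for errors $\varepsilon\le1$. The closest work is that of Peng (2026), who obtained the cubic dependence for the last iterate of TD(0) on one trajectory, with an additive hitting-time term. We do not claim that form of the state-value bound as new. Among methods with two tables, Saha et al. (2026) removed the rare-action factor from the deterministic contraction gap of an advantage-based control algorithm, at the price of importance-weighting noise.

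We study the random affine operator obtained by composing the sampled QV-learning updates. We identify its contraction time on each instance and bound how far it moves the true value functions. Neither result needs a step size that is polynomially small in the horizon. This matters because coarse, fast prediction with large steps is the use for which Daley et al. recommend the method. We then derive the optimal sample complexity and separate QV-learning from both Sarsa variants.

## 2 Background

Consider a finite MDP $(\mathcal S,\mathcal A,p,\mathcal R,\gamma)$ with $\mathcal R\subset[0,1]$ and $\gamma\in[0,1)$. Write
$$n=|\mathcal S|,\qquad m=|\mathcal A|,\qquad N=n(m+1),\qquad H=1/(1-\gamma).$$
The agent follows a fixed policy $b$ with $b(a|s)>0$ for all $(s,a)$. Its value functions $q_b$ and $v_b$ are stacked into $y_b\in\mathbb R^N$.

We assume only that the state transition matrix $P$ under $b$ is irreducible; it may be periodic. Let $d$ be its stationary distribution and $\mu(s,a)=d(s)b(a|s)$, with minima $d_{\min}$ and $\mu_{\min}$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. The letters $c,C$ denote positive universal constants that may change between occurrences.

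Our main baseline is on-policy Expected Sarsa:
$$Q(S_t,A_t)\leftarrow Q(S_t,A_t)+\alpha\Big(R_{t+1}+\gamma\sum_a b(a|S_{t+1})Q(S_{t+1},a)-Q(S_t,A_t)\Big).$$
Sarsa replaces the sum by $Q(S_{t+1},A_{t+1})$.

### 2.1 QV-learning

At each time step, QV-learning performs the following updates in order:
$$\begin{aligned}
Q(S_t,A_t)&\leftarrow Q(S_t,A_t)+\alpha\big(R_{t+1}+\gamma V(S_{t+1})-Q(S_t,A_t)\big),\\
V(S_t)&\leftarrow V(S_t)+\beta\big(R_{t+1}+\gamma V(S_{t+1})-V(S_t)\big).
\end{aligned}$$
The usual algorithm has $\alpha=\beta$. Let $y_t$ stack $Q_t$ and $V_t$. The first $T$ steps define a random affine operator $\Phi_T\colon y_0\mapsto y_T$. Its linear part $M_T$ is nonnegative with row sums at most $1$, and
$$\|y_T-y_b\|\le\|M_T\|\,\|y_0-y_b\|+\|\Phi_Ty_b-y_b\|.\tag{1}$$
Thus $\|M_T\|$ is the contraction modulus of the sampled algorithm, and the last term is the displacement of the true fixed point.

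### 2.2 Time and Noise Scales

Let $\varphi(s)$ be the expected first time $t\ge1$ with $S_t=s$ when $S_0\sim d$. Define
$$t_{\rm hit}=\max_s\varphi(s),\qquad D=\max_s\ \mathbb E\Big[\sum_{t\ge0}\frac{\gamma^t}{d(S_t)}\,\Big|\,S_0=s\Big].$$
The quantity $D$ is the largest value of a problem in which each state costs its mean return time. It satisfies $1/d_{\min}\le D\le H/d_{\min}$.

With $G_0$ the discounted return, the noise scales are
$$\nu^2=\max_s\operatorname{Var}(G_0\mid S_0=s),\qquad \sigma^2=\max_{s,a}\operatorname{Var}\big(R_1+\gamma v_b(S_1)\mid S_0=s,A_0=a\big).$$
Both $\nu$ and $\sigma$ are at most $H/2$.

## 3 On-Policy Prediction with QV-learning

### 3.1 Contraction of the Sampled Updates

The algorithm has three things to wait for. The trajectory must reach every state, the state values must propagate over the horizon, and each action value must be refreshed from them. Our main theorem shows that these delays add.

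**Theorem 1 (Sampled QV-learning Contraction).** *Let $S_0\sim d$, $\alpha\in(0,1]$ and $\beta\in(0,1/2]$, and define*
$$\tau=t_{\rm hit}+\frac D\beta+\frac1{\alpha\mu_{\min}}.$$

*(i) For every $T\ge1$,*
$$\mathbb E\|M_T\|\le N\exp\Big(1-\frac{cT}{\tau\,(1+\beta\log\tau)}\Big).$$

*(ii) If $\beta\log\tau\le c$, then $\mathbb E\|M_T\|\ge1/4$ for every $T<\tau/36$.*

*(iii) For $T\ge1$ and $\delta\in(0,1)$, put $L=\log(2NT/\delta)$. With probability at least $1-\delta$,*
$$\|\Phi_Ty_b-y_b\|\le C\Big(\nu\sqrt{\beta L}+\sigma\sqrt{\alpha L}+(\alpha+\beta)HL\Big).$$

*Parts (i) and (ii) also hold for the state-value block of $M_T$ alone, with the last term of $\tau$ deleted.*

*Proof.* See Appendix A.1. ∎

Whenever $\beta\log\tau\le c$, the time needed to reduce the expected modulus below $1/4$ lies between $\tau/36$ and $C\tau\log N$. This holds for each MDP individually. The frequency of the rarest action is never multiplied by the horizon. In the four-state MDP of Daley et al. (2025), for example, a shared step size gives $\tau=4+4(H+m)/\alpha$.

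The main difficulty is that the weight a transition receives in the final estimate depends on the later trajectory, which depends on that transition. Charging this dependence separately at each of about $H$ bootstrapping steps gives a bias bound of order $\beta H^2$. That is below the noise level $H\sqrt\beta$ only if $\beta\le H^{-2}$. We show that the rescaled weights are themselves TD iterates on the reversed trajectory, and that they dissipate an entropy of logarithmic size. Paying for the dependence out of this entropy replaces $\beta H^2$ by $\beta HL$.

### 3.2 Sample Complexity

**Corollary 1.** *Let $\varepsilon\in(0,H]$, $\delta\in(0,1)$ and $L=\log(2NT/\delta)$. Run QV-learning from any initial state distribution and any $y_0\in[0,H]^N$, with $\alpha=\beta=c\varepsilon^2/(H^2L)$. If*
$$T\ge C\Big[t_{\rm hit}L+\Big(D+\frac1{\mu_{\min}}\Big)\frac{H^2L^2}{\varepsilon^2}\Big],$$
*then $\|y_T-y_b\|\le\varepsilon$ with probability at least $1-\delta$. In particular, it suffices to observe*
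$$\widetilde O\Big(t_{\rm hit}+\frac{H^3}{d_{\min}\varepsilon^2}+\frac{H^2}{\mu_{\min}\varepsilon^2}\Big)$$
*transitions.*

*Proof.* See Appendix A.2. ∎

The step size uses no knowledge of $d$, $\mu$ or $t_{\rm hit}$. To assess the bound, let $\mathcal C(n,m,t_0)$ be the class of problems with $n$ states, $m$ actions, uniform $b$, arbitrary initial distribution, $d_{\min}\ge1/(2n)$ and $t_{\rm hit}\le t_0$.

**Proposition 1.** *Let $n,m\ge2$, $\gamma\ge3/4$, $t_0\ge nH$ and $0<\varepsilon\le H/200$. Any estimator that uses $T$ transitions and achieves $\|\widehat Q-q_b\|\le\varepsilon$ with probability at least $0.9$ throughout $\mathcal C(n,m,t_0)$ must have*
$$T\ge c\Big(t_0+\frac{nH^3}{\varepsilon^2}+\frac{nmH^2}{\varepsilon^2}\Big).$$

*Proof.* See Appendix A.3. ∎

QV-learning therefore matches all three terms up to logarithms. No other method, including a model-based one, can do substantially better on this class.

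## 4 On-Policy Prediction Without State Values

### 4.1 Sarsa

Sarsa is TD(0) on the chain of state-action pairs, so Theorem 1 also determines its contraction time.

**Corollary 2.** *For Sarsa with $\alpha\le1/2$, parts (i) and (ii) of Theorem 1 hold, up to universal constants, with*
$$\tau_{\rm Sarsa}=t_{\rm hit}+\frac{mD}\alpha+\frac1{\alpha\mu_{\min}}.$$

*Proof.* See Appendix A.4. ∎

Learning state values divides the middle term by the number of actions and leaves the other two unchanged. The factor is the same for every behavior policy, however unevenly it selects actions.

### 4.2 Expected Sarsa

A faster contraction might be offset by more noise once each algorithm's step size is tuned. The next result shows that tuning does not close the gap.

**Proposition 2.** *There is a universal $\delta_0>0$ with the following property. Let $n$ be even, $m\ge2$, $\gamma\ge3/4$ and $nm\ge25H$. There is a problem in $\mathcal C(n,m,nH)$ such that, for every $\varepsilon\in(0,H/200]$ and every constant $\alpha\in(0,1]$, zero-initialized Expected Sarsa achieves $\|Q_T-q_b\|\le\varepsilon$ with probability at least $1-\delta_0$ only if*
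$$T\ge c\,\frac{nmH^3}{\varepsilon^2}.$$

*Proof.* See Appendix A.5. ∎

On the same problem, QV-learning needs $\widetilde O(nH^2(H+m)/\varepsilon^2)$ transitions. It is faster by a factor of $\min\{m,H\}$, up to logarithms.

## 5 Conclusion

We strengthened the expected contraction of QV-learning to a sharp statement about its sampled updates. The cost of a long horizon and the cost of rare actions add in QV-learning, whereas they can multiply in methods that learn only action values. This makes QV-learning minimax optimal for prediction, up to logarithms, and confirms the scaling that Daley et al. (2025) observed. Our results concern tabular prediction under a fixed policy. They do not address control, and Proposition 2 does not cover annealed or averaged Expected Sarsa.

## References

- V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statistics & Probability Letters*, 1989.
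- M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- B. Daley, P. Nagarajan, M. White, and M. C. Machado. An analysis of action-value temporal-difference methods that learn state values. arXiv:2507.09523, 2025.
- D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
- G. H. John. When the best move isn't optimal: Q-learning with exploration. *AAAI*, 1994.
- J. G. Kemeny and J. L. Snell. *Finite Markov Chains*. Van Nostrand, 1960.
- G. Li, Y. Wei, Y. Chi, Y. Gu, and Y. Chen. Sample complexity of asynchronous Q-learning: Sharper analysis and variance reduction. *IEEE Transactions on Information Theory*, 2022.
- G. Li, C. Cai, Y. Chen, Y. Wei, and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 2024.
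- C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 1993.
- Y. Peng. Near-minimax-optimal rates for asynchronous TD learning with Markovian data. arXiv:2609.38880, 2026.
- G. A. Rummery and M. Niranjan. On-line Q-learning using connectionist systems. Technical report, University of Cambridge, 1994.
- K. Saha, H. Masoudi, X. Sheng, D. Baumann, J. Pajarinen, and A. Mustafin. V-SHARE: Provable convergence guarantees for advantage-based algorithms. arXiv:2610.21448, 2026.
- M. J. Sobel. The variance of discounted Markov decision processes. *Journal of Applied Probability*, 1982.
- R. S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 1988.
- M. A. Wiering. QV($\lambda$)-learning: A new on-policy reinforcement learning algorithm. *European Workshop on Reinforcement Learning*, 2005.

# Supplementary Materials

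## A Proofs

We first develop the tools for Theorem 1. Analyzing TD learning in reverse time, and letting successive hitting costs compensate one another as in Lemma 4, are ideas that appear in Peng (2026). Lemma 2 uses the Markov chain tree theorem (see Anantharam & Tsoucas, 1989) in the spirit of the entrywise perturbation bounds of O'Cinneide (1993). The new ingredients are the pathwise inequality of Lemma 1 and its use in Lemma 2.

**Notation.** Fix $T\ge1$ and let $S_0\sim d$. Unmarked sums over $t$ run from $0$ to $T-1$.

Call $e=(s,a,r,s')$ an *edge* from $e^-=s$ to $e^+=s'$ if $k(e)=b(a|s)p(s',r|s,a)$ is positive. Let $X_t$ be the edge traversed at time $t$. A function $\psi$ on edges is *centered* if $\sum_{e^-=s}k(e)\psi(e)=0$ for every $s$. In that case we write $\operatorname{var}_\psi(s)=\sum_{e^-=s}k(e)\psi(e)^2$.

Let $\mathcal F_t=\sigma(S_t,X_t,\dots,X_{T-1})$. By stationarity,
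$$\Pr(X_t=e\mid\mathcal F_{t+1})=\frac{d(e^-)k(e)}{d(S_{t+1})}\qquad\text{when }e^+=S_{t+1}.\tag{2}$$

For $K>0$, write $Y\preceq K$ if $\mathbb E[e^{Y/K}\mid S_T]\le2T$. Convexity and Markov's inequality give the following rules.

- If $Y\preceq K$ and $Y'\preceq K'$, then $Y+Y'\preceq K+K'$. Also, $K$ may be increased.
- If $\mathbb E[e^{Y/K}\mid S_T]\le(2T)^C$ with $C\ge1$, then $Y\preceq CK$. Hence $Y,Y'\preceq K$ implies $\max(Y,Y')\preceq2K$.
- If $Y\preceq K$, then $\mathbb E[Y\mid S_T]\le K\log2T$ and $\Pr(Y>K\log(2T/\delta))\le\delta$.

**Backward weights.** Fix a state $s$. Let the row vector $w_t$ hold the coefficients of $V_t$ in $V_T(s)$. Then $w_T=\mathbf 1_s$ and
$$w_t=w_{t+1}+g_t(\gamma\mathbf 1_{S_{t+1}}-\mathbf 1_{S_t}),\qquad g_t=\beta w_{t+1}(S_t).$$
The vector $w_t$ is nonnegative and $\mathcal F_t$-measurable. Write $|w_t|$ for its total mass. For any function $\Psi$ on states,
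$$\sum_tg_t\big(\Psi(S_t)-\gamma\Psi(S_{t+1})\big)=\Psi(s)-w_0\Psi.\tag{3}$$
In particular, $(1-\gamma)\sum_tg_t=1-|w_0|$.

Now rescale the weights:
$$c_t(x)=1-\beta\mathbf 1\{x=S_t\},\qquad z_t(x)=w_t(x)/c_t(x),\qquad\hat g_t=\beta z_{t+1}(S_t).$$
We have $\hat g_t=g_t$ unless $S_t=S_{t+1}$, in which case $\hat g_t=g_t/(1-\beta)$. Thus $g_t\le\hat g_t\le2g_t$ and $\sum_t(\hat g_t-g_t)\le2\beta H$. For $\Psi\ge0$, (3) therefore gives
$$\Psi(s)-w_0\Psi\le\sum_t\hat g_t\big(\Psi(S_t)-\gamma\Psi(S_{t+1})\big)\le2\|\Psi\|.\tag{4}$$

**Lemma 1 (Reversal and dissipation).** *Put $p_t=\gamma z_{t+1}(S_t)$ and $q_t=z_{t+1}(S_{t+1})$. On every trajectory,*
$$z_t=z_{t+1}+\beta(p_t-q_t)\mathbf 1_{S_{t+1}},\tag{5}$$
*and*
$$\sum_t\mathcal E_t\le40\log2T,\qquad\text{where }\ \mathcal E_t=\frac{\beta(p_t-q_t)^2}{\max(p_t,q_t)+1/T}.$$
*Moreover, $z_t\ge0$, $\sum_xz_t(x)\le2$, and $z_t(S_t)\le z_{t+1}(S_t)$.*

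Equation (5) is reward-free TD(0) on the reversed trajectory.

*Proof.* Write $x=S_{t+1}$, $y=S_t$ and $z=z_{t+1}$. If $y\ne x$, then $w_t(y)=(1-\beta)z(y)$ and $w_t(x)=(1-\beta)z(x)+\beta\gamma z(y)$. If $y=x$, then $w_t(x)=(1-\beta)(1-\beta+\beta\gamma)z(x)$. Dividing by $c_t$ gives (5) and $z_t(y)\le z(y)$ in both cases. The bound on the total follows from $c_t\ge1/2$ and $|w_t|\le1$.

Let $\Lambda(u)=(u+1/T)\log(1+Tu)$. This function is increasing on $[0,\infty)$, with $\Lambda(0)=0$ and $\Lambda''(u)=1/(u+1/T)$. Put $J_t=\sum_{x'}c_t(x')\Lambda(z_t(x'))\ge0$. In both cases above,
$$J_{t+1}-J_t=c_t(x)\Big[(1-\beta)\Lambda(q_t)+\beta\Lambda(z(y))-\Lambda\big((1-\beta)q_t+\beta p_t\big)\Big].$$
Since $\Lambda(z(y))\ge\Lambda(p_t)$, strong convexity between $p_t$ and $q_t$ bounds the bracket below by $(1-\beta)\mathcal E_t/2$. Hence $J_{t+1}-J_t\ge\mathcal E_t/8$. Summing gives $\sum_t\mathcal E_t\le8J_T\le8\Lambda(2)\le40\log2T$. ∎

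The next lemma is a Bernstein inequality for the weights $\hat g_t$, even though they depend on the future.

**Lemma 2.** *If $\psi$ is centered and $|\psi|\le B$ with $B>0$, then*
$$\sum_t\hat g_t\Big(\psi(X_t)-\frac{\operatorname{var}_\psi(S_t)}B\Big)\preceq C\beta B.$$

*Proof.* *Step 1: tilted kernels.* Let $\xi$ be centered with $|\xi|\le1/8$. For $z\in[0,2]^{\mathcal S}$, the numbers $k_z(e)=k(e)(1+z(e^-)\xi(e))$ define a transition kernel with the same edges as $k$.

A *tree rooted at $y$* assigns one outgoing edge to each state other than $y$, so that following these edges always leads to $y$. Its weight is the product of $k_z$ over its edges. Let $W_z(y)>0$ be the total weight of these trees. It is affine in each coordinate of $z$.

Fix $x$, and consider assignments of one outgoing edge to *every* state such that all paths lead to $x$. Each has a single cycle, which passes through $x$. Deleting the edge that leaves $x$ gives a bijection with pairs consisting of a tree rooted at $x$ and an arbitrary edge leaving $x$. Deleting instead the cycle edge $e$ that enters $x$ gives a bijection with pairs consisting of an edge $e$ into $x$ and a tree rooted at $e^-$. Comparing total weights,
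$$\sum_{e^+=x}W_z(e^-)k_z(e)=W_z(x).\tag{6}$$
In particular, $W_0$ is proportional to $d$. In an assignment drawn in proportion to its weight, the edge leaving $x$ has law $k_z$. The cycle edge entering $x$ has law $k_z^*(e)=W_z(e^-)k_z(e)/W_z(x)$.

Let $h_z(x,y)=\partial\log W_z(y)/\partial z(x)$, which is zero if $y=x$. Otherwise it is the mean of $\xi/(1+z(x)\xi)$ at the edge leaving $x$, in a tree rooted at $y$ drawn in proportion to its weight. So $|h_z|\le1/6$, and Jensen's inequality for the random assignment gives
$$\sum_{e^+=x}k_z^*(e)\,h_z(x,e^-)^2\le\sum_{e^-=x}\frac{k(e)\xi(e)^2}{1+z(x)\xi(e)}\le\frac43\operatorname{var}_\xi(x).\tag{7}$$

*Step 2: a reverse supermartingale.* Put $u_z=W_z/W_0$, $h_t=h_{z_{t+1}}(S_{t+1},S_t)$, and
$$Z_t=\big(1+z_{t+1}(S_t)\xi(X_t)\big)\frac{u_{z_{t+1}}(S_t)}{u_{z_{t+1}}(S_{t+1})}.$$
By (2) and (6), $Z_t$ is the density of $k^*_{z_{t+1}}$ with respect to the law of $X_t$ given $\mathcal F_{t+1}$. The variable $q_t$ is $\mathcal F_{t+1}$-measurable, and $e^u\le1+2u$ on $[0,1]$. So (7) yields
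$$\mathbb E\big[Z_te^{q_th_t^2}\mid\mathcal F_{t+1}\big]\le e^{3q_t\operatorname{var}_\xi(S_{t+1})}.$$
Consequently, the product
$$\Pi=\prod_tZ_t\exp\big(q_th_t^2-3q_t\operatorname{var}_\xi(S_{t+1})\big)$$
satisfies $\mathbb E[\Pi\mid S_T]\le1$.

*Step 3: the cost of changing the tilt.* By (5) and affinity in each coordinate,
$$\frac{u_{z_t}(S_t)}{u_{z_{t+1}}(S_t)}=1+\beta(p_t-q_t)h_t.$$
Rearranging the product of the $Z_t$ therefore gives
$$\prod_tZ_t=\frac{u_{z_0}(S_0)}{u_{z_T}(S_T)}\prod_t\frac{1+z_{t+1}(S_t)\xi(X_t)}{1+\beta(p_t-q_t)h_t}.$$
Since $\sum_xz_t(x)\le2$, we have $3/4\le u_{z_t}\le e^{1/4}$. The leading ratio is thus at least $e^{-1}$.

Let $K=\max(p_t,q_t)+1/T$. Then $|p_t-q_t||h_t|\le(p_t-q_t)^2/K+Kh_t^2/4$. In the last term, use $K\le q_t+1/T+|p_t-q_t|$ and $|h_t|\le1$, and move the part containing $|p_t-q_t|$ to the left. This gives
$$\beta|p_t-q_t||h_t|\le2\mathcal E_t+q_th_t^2+1/T.$$
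Also, $z_t(S_t)\le z_{t+1}(S_t)$ and a shift of the index give
$$\sum_tq_t\operatorname{var}_\xi(S_{t+1})\le\frac1{32}+\sum_tz_{t+1}(S_t)\operatorname{var}_\xi(S_t).$$
Finally, $\log(1+z\xi)\ge z\xi-z^2\xi^2\ge z(\xi-2\xi^2)$ for $z\in[0,2]$. Combining these bounds with Lemma 1,
$$\log\Pi\ge\sum_tz_{t+1}(S_t)\big(\xi(X_t)-2\xi(X_t)^2-3\operatorname{var}_\xi(S_t)\big)-80\log2T-3.\tag{8}$$

*Step 4: the choice of tilt.* Let $\zeta=\psi/(18B)$ and
$$\xi(e)=\zeta(e)+8\big(\zeta(e)^2-\operatorname{var}_\zeta(e^-)\big).$$
Then $\xi$ is centered. Since $|\zeta|\le1/16$, we have $|\xi|\le1/8$ and $\xi^2\le\frac52\zeta^2+\frac12\operatorname{var}_\zeta$. Hence $\operatorname{var}_\xi\le3\operatorname{var}_\zeta$ and
$$\xi-2\xi^2-3\operatorname{var}_\xi\ge\zeta-18\operatorname{var}_\zeta=\frac{\psi-\operatorname{var}_\psi/B}{18B}.$$
Let $Y$ be the sum in the statement. Then (8) gives $\mathbb E[e^{Y/(18\beta B)}\mid S_T]\le e^3(2T)^{80}\le(2T)^{85}$. ∎

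**Lemma 3 (Occupation).** *Let $\rho\ge0$ be a nonzero function on states, $F=(I-\gamma P)^{-1}\rho$ and $K=\|F\|$. Then*
$$\sum_t\hat g_t\rho(S_t)-4K\preceq C\beta K.$$
*If $F(s)=K$, then also*
$$\mathbb E\sum_t\hat g_t\rho(S_t)\ge\frac K2\big(1-\mathbb E|w_0|-C\beta\log2T\big).$$

*Proof.* Write $\omega=P(F^2)-(PF)^2$. The map $f(u)=u-u^2/(4K)$ is concave, with $f(0)=0$ and slope in $[1/2,1]$ on $[0,K]$. For $\Psi=f(F)$,
$$\Psi-\gamma P\Psi=f(F)-\gamma f(PF)+\frac{\gamma\omega}{4K}\ge f(F)-f(\gamma PF)+\frac{\gamma\omega}{4K}\ge\frac\rho2+\frac{\gamma\omega}{4K}.$$
The centered function $\psi(e)=\gamma(\Psi(e^+)-P\Psi(e^-))$ has $|\psi|\le K$ and $\operatorname{var}_\psi\le\gamma\omega$. Therefore
$$\frac{\rho(S_t)}2\le\Psi(S_t)-\gamma\Psi(S_{t+1})+\psi(X_t)-\frac{\operatorname{var}_\psi(S_t)}{4K}.$$
The first claim follows from (4) and Lemma 2 with $B=4K$.

For the second claim, take $\Psi=F^2$. Then
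$$\Psi-\gamma P\Psi\le F^2-(\gamma PF)^2-\gamma\omega\le2K\rho-\gamma\omega.$$
The centered function $\psi(e)=\gamma(P\Psi(e^-)-\Psi(e^+))$ has $|\psi|\le K^2$ and $\operatorname{var}_\psi\le4K^2\gamma\omega$. By (4),
$$K^2(1-|w_0|)\le2K\sum_t\hat g_t\rho(S_t)+\sum_t\hat g_t\Big(\psi(X_t)-\frac{\operatorname{var}_\psi(S_t)}{4K^2}\Big).$$
Take expectations and apply Lemma 2 with $B=4K^2$. ∎

**Passage times.** Let $\ell(x,y)$ be the mean first time $t\ge1$ at which the chain started at $x$ is at $y$. With $Z=(I-P+\mathbf 1d^\top)^{-1}$, every finite irreducible chain satisfies (Kemeny & Snell, 1960)
$$\ell(x,y)=\frac{\mathbf 1\{x=y\}+Z_{yy}-Z_{xy}}{d(y)}.$$
Since $d^\top Z=d^\top$ and $Z\mathbf 1=\mathbf 1$, it follows that $\varphi(y)=Z_{yy}/d(y)$ and $\sum_yd(y)\ell(x,y)=\operatorname{tr}Z\le t_{\rm hit}$. Passing through an intermediate state drawn from $d$ then gives $\ell\le2t_{\rm hit}$.

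The reversed chain has fundamental matrix $Z^*_{xy}=d(y)Z_{yx}/d(x)$, and hence the same $\varphi$. Its passage times $\ell^*$ therefore satisfy
$$\ell^*\le2t_{\rm hit},\qquad\ell^*(y,x)=\ell(x,y)+\varphi(x)-\varphi(y).\tag{9}$$

**Lemma 4.** *For every $s$,*
$$\sum_{t=1}^T\mathbb E\big[|w_t|\bigm|S_T\big]\le C(1+\beta\log2T)\Big(t_{\rm hit}+\frac D\beta\Big).$$

*Proof.* All expectations here are conditional on $S_T$. Let $U_t=\sum_xw_t(x)\ell^*(S_t,x)$, so that $0\le U_t\le2t_{\rm hit}|w_t|$. Since $\ell^*(y,y)=1/d(y)$,
$$U_t=\sum_{x\ne S_t}w_{t+1}(x)\ell^*(S_t,x)+g_t\Big(\frac{1-\beta}{\beta d(S_t)}+\gamma\ell^*(S_t,S_{t+1})\Big).$$
By the first-step equation for $\ell^*$, the first sum has mean $U_{t+1}-|w_{t+1}|$ given $\mathcal F_{t+1}$. Summing over $t$,
$$\sum_{t=1}^T\mathbb E|w_t|=\mathbb E[U_T-U_0]+\mathbb E\sum_tg_t\Big(\frac{1-\beta}{\beta d(S_t)}+\gamma\ell^*(S_t,S_{t+1})\Big).\tag{10}$$
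Substitute (9). By (3), the terms involving $\varphi$ contribute
$$\gamma\sum_tg_t\big(\varphi(S_{t+1})-\varphi(S_t)\big)=w_0\varphi-\varphi(s)+(1-\gamma)\sum_tg_t\varphi(S_t)\le t_{\rm hit}.$$

The remaining edge function $\theta(e)=\ell(e^+,e^-)$ lies in $[0,2t_{\rm hit}]$. Its mean over edges leaving $y$ is
$$\bar\theta(y)=\frac1{d(y)}-1+\frac{P(y,y)}{d(y)}\le\frac2{d(y)},$$
and its variance is at most $2t_{\rm hit}\bar\theta(y)$. Lemma 2, applied to $\theta-\bar\theta$ with $B=2t_{\rm hit}$, gives
$$\mathbb E\sum_tg_t\theta(X_t)\le4\,\mathbb E\sum_t\frac{\hat g_t}{d(S_t)}+C\beta t_{\rm hit}\log2T.$$
Lemma 3 with $\rho=1/d$ gives $\mathbb E\sum_t\hat g_t/d(S_t)\le CD(1+\beta\log2T)$. Inserting these bounds into (10) proves the lemma. ∎

**Excursions.** Extend the stationary trajectory to negative times. Fix a state or a state-action pair, and let $u_0>u_1>\cdots$ be its visit times before $T$. The segments from $u_j$ to $u_{j-1}$, $j\ge1$, are independent copies of a forward excursion, and they are independent of $(u_0,S_T)$.

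To see this, note that the event $\{u_0=u,\ S_T=x\}$ concerns only the trajectory from time $u$ onward. By the Markov property and stationarity, the conditional probability that the preceding segments take prescribed values is the product of their forward probabilities. The mean length of a segment is $1/d(s)$ for a state and $1/\mu(s,a)$ for a pair.

### A.1 Proof of Theorem 1

For a pair $(s,a)$, let $N_j$ count its visits at times $j,\dots,T-1$, and put
$$f_t=\alpha(1-\alpha)^{N_{t+1}}\mathbf 1\{(S_t,A_t)=(s,a)\}.$$
Then $f_t$ is $\mathcal F_t$-measurable, $\sum_tf_t=1-(1-\alpha)^{N_0}$, and
$$Q_T(s,a)=(1-\alpha)^{N_0}Q_0(s,a)+\sum_tf_t\big(R_{t+1}+\gamma V_t(S_{t+1})\big).\tag{11}$$

**Part (i).** Let $M_{j,t}$ be the linear part of the updates at times $j,\dots,t-1$. Define
$$\kappa(T)=\max_{i,x}\ \mathbb E\big[(M_T\mathbf 1)(i)\mid S_T=x\big].$$
The Markov property gives $\kappa(T+T')\le\kappa(T)\kappa(T')$. Since $M_{j,T}\mathbf 1$ is nondecreasing in $j$, we also have $TM_T\mathbf 1\le\sum_{j=1}^TM_{j,T}\mathbf 1$.

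For a state row, Lemma 4 bounds the conditional mean of this sum. For a pair row, (11) gives
$$\sum_{j=1}^T(M_{j,T}\mathbf 1)(s,a)=\sum_{j=1}^T(1-\alpha)^{N_j}+\gamma\sum_tf_t\sum_{j=1}^t(M_{j,t}\mathbf 1)(S_{t+1}).$$
Given $\mathcal F_t$, the law of the trajectory before time $t$ depends only on $S_t$. So Lemma 4, with $t$ in place of $T$, bounds the conditional mean of each inner sum. Because $\sum_tf_t\le1$, the same bound holds for the whole second term.

With $u_j$ the visit times of $(s,a)$, the first term is at most
$$T-u_0+\sum_{j\ge1}(1-\alpha)^j(u_{j-1}-u_j).$$
Going backward from $T$, the mean time to reach $s$ is at most $2t_{\rm hit}$. Each earlier excursion from $s$ begins with action $a$ with probability $b(a|s)$. Wald's identity thus gives $\mathbb E[T-u_0\mid S_T]\le2t_{\rm hit}+1/\mu(s,a)$. The first term therefore has conditional mean at most $2t_{\rm hit}+1/(\alpha\mu(s,a))$.

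We have shown that $\kappa(T)\le C\tau(1+\beta\log2T)/T$. Take $T_0=\lceil C'\tau(1+\beta\log\tau)\rceil$ with $C'\ge1$. Then $\log2T_0\le\log(4C')+2\log\tau$, so
$$\kappa(T_0)\le\frac{C(2+\log4C')}{C'}\le e^{-1}$$
for a large universal $C'$. Hence $\mathbb E\|M_T\|\le N\kappa(T)\le Ne^{1-T/T_0}$.

**Part (ii).** Suppose that $T\le\tau$ and $\mathbb E\|M_T\|<1/4$. We bound each term of $\tau$ by a multiple of $T$.

First choose $s$ with $\varphi(s)=t_{\rm hit}$. Its row sum is $1$ until it is visited, so the probability of missing it for $T$ consecutive steps is below $1/4$. Thus $t_{\rm hit}\le T+\frac14\cdot2t_{\rm hit}$, which gives $t_{\rm hit}\le2T$.

Next, the row sum of the rarest pair is at least $(1-\alpha)^{N_0}\ge1-\alpha N_0$. Taking expectations gives $1/(\alpha\mu_{\min})\le4T/3$.

Finally, choose $s$ attaining $D$. Since $\tau\ge3$, we have $\beta\log2T\le2\beta\log\tau\le2c$. For small enough $c$, Lemma 3 and $g_t\ge\hat g_t/2$ give $\mathbb E\sum_tg_t/d(S_t)\ge D/8$. Then (10) yields
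$$T\ge\frac D{16\beta}-\mathbb EU_0\ge\frac D{16\beta}-\frac{t_{\rm hit}}2\ge\frac D{16\beta}-T.$$
So $D/\beta\le32T$, and altogether $\tau\le36T$.

State rows involve only state columns. Omitting the pair rows from both arguments proves the statement about the state-value block.

**Part (iii).** Start from $y_0=y_b$ and let $\Delta_t=V_t-v_b$. The function $\psi(e)=r+\gamma v_b(e^+)-v_b(e^-)$ is centered, and
$$\Delta_T(s)=\sum_tg_t\psi(X_t).$$
We have $|\psi|\le H$ on all edges and $|\psi|\le1$ on self-loops. Replacing $g_t$ by $\hat g_t$ therefore changes this sum by at most $2\beta H$.

We now use the total-variance argument of Azar et al. (2013). The vector $\Sigma$ of return variances satisfies $\Sigma=\operatorname{var}_\psi+\gamma^2P\Sigma$ (Sobel, 1982), as follows from the orthogonal expansion $G_0-v_b(S_0)=\sum_{t\ge0}\gamma^t\psi(X_t)$. Hence
$$(I-\gamma P)^{-1}\operatorname{var}_\psi=\Sigma+\gamma(1-\gamma)(I-\gamma P)^{-1}P\Sigma\le2\nu^2.$$
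Let $B=H+\nu/\sqrt{\beta L}$ and $\eta=8\nu^2/B+2\beta H$. Apply Lemma 2 to $\pm\psi$, and Lemma 3 to $\rho=\operatorname{var}_\psi$ if it is nonzero. Since $2\nu^2/B\le B$, we obtain
$$|\Delta_T(s)|-\eta\preceq K,\qquad\text{where }K=C\beta B.\tag{12}$$
The same bound holds at each earlier time $t$, conditionally on $S_t$.

For a pair, (11) gives
$$Q_T(s,a)-q_b(s,a)=\sum_tf_t\big(R_{t+1}+\gamma v_b(S_{t+1})-q_b(s,a)\big)+\gamma\sum_tf_t\Delta_t(S_{t+1}).\tag{13}$$
Both $f_t$ and $S_{t+1}$ are $\mathcal F_t$-measurable. Convexity and (12) therefore yield
$$\mathbb E\exp\Big(\frac{\sum_tf_t|\Delta_t(S_{t+1})|-\eta}K\Big)\le\mathbb E\Big[1-\sum_tf_t+\sum_tf_te^{(|\Delta_t(S_{t+1})|-\eta)/K}\Big]\le2T.$$
By a union bound, with probability at least $1-\delta/2$, all state errors and all second sums in (13) have magnitude at most
$$\eta+2KL\le C\big(\nu\sqrt{\beta L}+\beta HL\big).$$

In the first sum of (13), the last visit contributes at most $\alpha H$. By the excursion property, the remaining terms form a partial sum of $\sum_{j\ge1}\alpha(1-\alpha)^j\chi_j$. Here the $\chi_j$ are independent, have mean zero and variance at most $\sigma^2$, and are bounded by $H$.

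Freedman's (1975) inequality states that a martingale started at zero, with increments bounded by $R$ and total conditional variance at most $v$, ever reaches magnitude $x$ with probability at most $2\exp(-x^2/(2v+2Rx))$. We apply it with $R=\alpha H$ and $v=\alpha\sigma^2$. With probability at least $1-\delta/2$, all first sums in (13) have magnitude at most $C(\sigma\sqrt{\alpha L}+\alpha HL)$. ∎

### A.2 Proof of Corollary 1

Fix the step-size constant $c$ first, and then take $C$ large. The condition on $T$ implies $T\ge\max\{D,H/\varepsilon\}$ and $T\ge C'\tau L$, with $C'$ as large as we need. In particular, $\beta\log\tau\le1$.

Under a stationary start, Theorem 1(i) and Markov's inequality give
$$\Pr\Big(\|M_T\|>\frac\varepsilon{2H}\Big)\le2TNe^{1-cC'L/2}\le\frac\delta{2T}.$$
Apply Theorem 1(iii) with failure probability $\delta/(2T)$, for which the logarithm is at most $2L$. It bounds the displacement by $C(H\sqrt{\alpha L}+\alpha HL)$. This is at most $\varepsilon/2$ when the step-size constant is small, because $\varepsilon\le H$.

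By (1), the stationary failure probability is at most $\delta/T$. Under any other initial distribution, the trajectory has density at most $1/d_{\min}\le D\le T$ with respect to the stationary one. The failure probability is then at most $\delta$. ∎

### A.3 Proof of Proposition 1

We compare pairs of problems whose action values differ by more than $2\varepsilon$. A successful estimator forces their trajectory laws to be at total variation distance at least $0.8$. By Pinsker's inequality, their Kullback–Leibler divergence is then at least $1$. Perturbing a self-loop to obtain the cubic term follows Azar et al. (2013).

In each problem, $S_0$ is uniform. From $(s,a)$, the next state is drawn uniformly with probability $\lambda(s,a)$, and otherwise equals $s$. Unless stated otherwise, the reward is $1$ in state $1$ and $0$ elsewhere.

Let $\lambda_s$ be the average of $\lambda(s,\cdot)$. Then $d(s)\propto1/\lambda_s$ and $t_{\rm hit}\le n/\min\lambda$. Below, $\min\lambda\ge n/t_0$ and the $\lambda_s$ are within a factor of two of each other, so every problem lies in $\mathcal C(n,m,t_0)$. We use the bound
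$$\mathrm{KL}\big(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(x')\big)\le\frac{(x-x')^2}{x'(1-x')}$$
and put $\zeta=50\varepsilon/H\le1/4$.

*First term.* Let $\lambda\equiv n/t_0\le1/H$. Then $v_b(1)\ge1/(1-\gamma+\gamma\lambda)\ge H/2$. Compare this with the problem whose rewards are all zero. The observations agree unless state $1$ is visited, which has probability at most $1/n+T/t_0$. Hence $T\ge0.3\,t_0$.

*Second term.* Compare $\lambda\equiv1/H$ with the problem in which $\lambda(1,\cdot)$ is raised to $(1+\zeta)/H$. Merging the states other than $1$ and solving the two-state Bellman equation gives
$$v_b(1)=\frac{H(1+\gamma/n)}{1+\gamma+\gamma\zeta(1-1/n)},$$
with $\zeta=0$ for the first problem. The two values differ by at least $H\zeta/16>2\varepsilon$, and so does some action value at state $1$. The first problem visits state $1$ an expected $T/n$ times, and each visit contributes at most $2\zeta^2/H$ to the divergence. Hence $T\ge cnH^3/\varepsilon^2$.

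*Third term.* If $m<H$, the second term already dominates, so assume $m\ge H$. Let $\lambda=1/H$ except that $\lambda(1,a_0)=x\in\{1/2,\,1/2+\zeta\}$. Put $u=\gamma(1-1/n)(x-1/H)\in[0,1]$. For another action $a_1$, the two-state equations give
$$q_b(1,a_1)-q_b(1,a_0)=\frac{Hu}{1+\gamma+uH/m}.$$
The derivative in $u$ is at least $H(1+\gamma)/(2+\gamma)^2\ge2H/9$. The two values of $u$ differ by at least $3\zeta/8$. So the displayed quantity changes by at least $H\zeta/12>4\varepsilon$, and some action value changes by more than $2\varepsilon$.

The initial distribution is at most $2d$, and $d(1)\le1/n$. The pair $(1,a_0)$ is therefore visited at most $2T/(nm)$ times in expectation. Each visit contributes at most $6\zeta^2$ to the divergence. Hence $T\ge cnmH^2/\varepsilon^2$. ∎

### A.4 Proof of Corollary 2

The chain of pairs is irreducible with stationary distribution $\mu$. Apply the last statement of Theorem 1 to this chain, and denote its parameters by $t'_{\rm hit}$ and $D'$.

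For every state, $\sum_ab(a|s)/\mu(s,a)=m/d(s)$. With $F=(I-\gamma P)^{-1}(1/d)$, it follows that
$$\mathbb E\Big[\sum_{t\ge0}\frac{\gamma^t}{\mu(S_t,A_t)}\,\Big|\,S_0=s,A_0=a\Big]=\frac1{\mu(s,a)}+\gamma m\,\mathbb E[F(S_1)\mid S_0=s,A_0=a].$$
Averaging this over $a\sim b(\cdot|s)$ gives $mF(s)$. Hence
$$\max\{mD,1/\mu_{\min}\}\le D'\le mD+1/\mu_{\min}.$$
Wald's identity for excursions from $s$ gives $t_{\rm hit}\le t'_{\rm hit}\le t_{\rm hit}+1/\mu_{\min}$. Thus $t'_{\rm hit}+D'/\alpha$ is within a factor of two of $\tau_{\rm Sarsa}$. ∎

### A.5 Proof of Proposition 2

*The problem.* Split the states into halves $\mathcal S_1$ and $\mathcal S_0$, with rewards $1$ and $0$ respectively, and start uniformly. With probability $\lambda(s,a)$, the next state is uniform on $\mathcal S$. Otherwise it is uniform on the current half. Set $\lambda=1/H$, except that $\lambda(s_1,a_0)=\lambda(s_1,a_1)=1$ for one state $s_1\in\mathcal S_1$ and two actions.

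The half containing $S_t$ is a two-state Markov chain. It leaves $\mathcal S_0$ with probability $1/(2H)$ and leaves $\mathcal S_1$ with probability between $1/(2H)$ and $0.58/H$. Consequently, $\Pr(S_t\in\mathcal S_1)\ge0.4$ for all $t$, $d_{\min}\ge1/(2n)$, and $t_{\rm hit}\le nH$. The average of $v_b$ on $\mathcal S_1$ exceeds its average on $\mathcal S_0$ by at least $0.4H$.

Call $\{\|Q_T-q_b\|\le\varepsilon\}$ *success*, and suppose it has probability at least $0.9$. Put $\bar V_t(s)=\frac1m\sum_aQ_t(s,a)$. All iterates lie in $[0,\min(t,H)]$, and all TD errors have magnitude at most $H$.

*Step 1: small steps are slow.* The TD error at time $t$ has expectation at most
$$1+\mathbb E\big[\bar V_t(S_{t+1})-\bar V_t(S_t)\big]\le1+\frac{2\alpha H}{nm}+\mathbb E\big[\bar V_{t+1}(S_{t+1})-\bar V_t(S_t)\big].$$
Here we used that $\bar V_{t+1}$ differs from $\bar V_t$ only at $S_t$, by at most $\alpha H/m$, and that $\Pr(S_{t+1}=S_t)\le2/n$. These expectations sum to at most $3T$. So the average entry of $Q_T$ has expectation at most $3\alpha T/(nm)$.

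On success, that average is at least $0.2H-\varepsilon\ge0.195H$, and it is always nonnegative. Therefore
$$T\ge\frac{nmH}{18\alpha}.\tag{14}$$

*Step 2: large steps are noisy.* Let $I_t$ indicate that $S_t=s_1$ and $A_t\in\{a_0,a_1\}$. When $I_t=1$, let $\chi_t$ be $+1$ for $a_0$ and $-1$ for $a_1$. Define
$$E_t=Q_t(s_1,a_0)-Q_t(s_1,a_1),\qquad Y_t=1+\gamma\bar V_t(S_{t+1})-\tfrac12\big(Q_t(s_1,a_0)+Q_t(s_1,a_1)\big).$$
Then $E_{t+1}=(1-\alpha I_t/2)E_t+\alpha I_t\chi_tY_t$. Writing $N'_t=\sum_{t<j<T}I_j$, we get
$$E_T=\sum_t\omega_t\chi_tY_t,\qquad\omega_t=\alpha I_t(1-\alpha/2)^{N'_t}.$$

Condition on all states, all $I_t$, and the actions taken when $I_t=0$. The two special actions have identical dynamics, so the signs $\chi_t$ are independent and fair. Each $Y_t$ depends only on earlier signs, with $|Y_t|\le H$, and $\sum_t\omega_t^2\le4\alpha/3$. Orthogonality and Azuma's inequality give
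$$\mathbb EE_T^2=\sum_t\mathbb E[\omega_t^2Y_t^2],\qquad\mathbb EE_T^4\le C\alpha^2H^4.\tag{15}$$

Let $K=\lfloor nm/(10\alpha)\rfloor$. Since $H\ge4$ and $nm\ge100$, we have $K\ge10$, and $T\ge2K$ by (14). Let $\Gamma_t$ be the average of $\bar V_t$ on $\mathcal S_1$ minus its average on $\mathcal S_0$. It changes by at most $2\alpha H/(nm)\le0.02H$ per step, and $\Gamma_T\ge0.39H$ on success.

Fix $t\in[T-K,T-1]$. Success implies $\Gamma_{t-1}\ge0.17H$, so
$$\Pr\big(S_{t-1}\in\mathcal S_1,\ \Gamma_{t-1}\ge0.17H\big)\ge0.3.$$
This event is determined by the history through $S_{t-1}$. Given it, $\Gamma_t\ge0.15H$, and $I_t=1$ with probability at least $2/(nm)$. When $I_t=1$, the next state is uniform on $\mathcal S$, so $Y_t$ has conditional variance at least $\gamma^2\Gamma_t^2/4$. Hence
$$\mathbb E[I_tY_t^2]\ge\frac{cH^2}{nm}.$$

Given the history through $S_{t+1}$, the mean of $\alpha N'_t$ is at most $\alpha(2/m+4K/(nm))\le1.4$. Since $1-\alpha/2\ge2^{-\alpha}$, Jensen's inequality bounds the conditional mean of $(1-\alpha/2)^{2N'_t}$ below by $1/8$. Summing over the last $K$ times in (15) gives $\mathbb EE_T^2\ge c\alpha H^2$.

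The Paley–Zygmund inequality now yields universal $c_1,c_2>0$ with
$$\Pr\big(|E_T|\ge c_1\sqrt\alpha H\big)\ge c_2.$$
Set $\delta_0=\min\{0.1,c_2/2\}$. If success has probability at least $1-\delta_0$, it intersects this event. The two special actions have equal true values, so $|E_T|\le2\varepsilon$ on success. Thus $\alpha\le C\varepsilon^2/H^2$, and (14) gives $T\ge cnmH^3/\varepsilon^2$. ∎
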